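# SHARP LIPSCHITZ CONSTANTS FOR RETRACTIONS ONTO UNIMODAL DENSITIES ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentiating the least concave majorant turns any density into a monotone one, and is a contraction in all the usual distances. We ask how close a map onto the unimodal densities can come to this. For densities on the unit interval, the smallest Lipschitz constant of a retraction onto the densities with at most $k$ modes is exactly $k+1$ in $L^1$. For one mode it is exactly $\sqrt2$ in $L^2$, and exactly $2$ in $L^\infty$ and in the Hellinger metric. It is bounded uniformly over all $L^p$, and is infinite for the Kullback–Leibler and Pearson distances. No retraction onto the unimodal densities is Lipschitz in two different $L^p$ norms. On the line, the best $L^1$ constant for $k$ modes lies between $k+1$ and $(k+1)^2/k$.

*Key words and phrases.* Unimodal densities, contractions, Lipschitz retractions, taut strings, CAT(0) spaces.

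## 1. Introduction

For a density $\varphi$ on $(0,\infty)$, let $\operatorname{lcm}(\varphi)$ be the derivative of the least concave majorant of its distribution function. This map leaves decreasing densities unchanged. Eggermont and LaRiccia (2000) proved that

$$\|\operatorname{lcm}(\varphi)-\operatorname{lcm}(\psi)\|_p\le\|\varphi-\psi\|_p,\qquad 1\le p\le\infty, \tag{1.1}$$

and that the same is true for the Hellinger, Kullback–Leibler and Pearson distances. So monotonicity can be imposed on any estimator without enlarging its error or its sensitivity to the data.

They went on to unimodal densities, choosing the mode by maximum smoothed likelihood. For this they obtained an error bound with a remainder term, but no analogue of (1.1). Indeed their procedure has none, since it is discontinuous. This leaves the question whether some other procedure does.

Call a map $R$ from the densities to a class of densities a *retraction* if it fixes each member of the class. For a distance $d$, we seek the least $C$ for which some retraction onto the unimodal densities satisfies

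$$d(R\varphi,R\psi)\le C\,d(\varphi,\psi)\qquad\text{for all }\varphi,\psi. \tag{1.2}$$

The class is neither convex nor finite dimensional, so it is not evident that any $C$ will do. For densities on $(0,1)$ the answers are as follows.

| Distance | Least $C$ |
|---|---|
| $L^1$ | $2$ |
| $L^1$, at most $k$ modes | $k+1$ |
| $L^2$ | $\sqrt2$ |
| $L^\infty$ | $2$ |
| Hellinger, $\Vert\sqrt\varphi-\sqrt\psi\Vert_2$ | $2$ |
| $L^p$, $1<p<\infty$ | between $2^{1-1/p}$ and $648$ |
| Kullback–Leibler, Pearson | $\infty$ |

In (1.1) a single map serves every distance. Here the opposite is true: no map serves two of the metrics in the table, whatever constants are allowed.

The optimal $L^1$ retraction is an explicit pooling algorithm. The optimal $L^2$ and Hellinger retractions are not explicit. They exist because the unimodal step functions, although not a convex set, form a space of nonpositive curvature in their path metric. We do not determine the exact constant for the remaining $p$ or on the line, and we treat $k\ge2$ only in $L^1$.

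Section 2 discusses earlier work and Section 3 states the results. The retractions are constructed for step functions in Sections 4 and 5, and extended to general densities in Section 6. The lower bounds are proved in Section 7. Section 8 returns to density estimation.

## 2. Comparisons with other unimodal estimators

(a) *Maximum smoothed likelihood.* Let $\varphi$ spread mass $1-x$ uniformly over $(0,\eta)$ and mass $x$ uniformly over $(1-\eta,1)$, with $\eta$ small. For $x$ near $\frac12$, the unimodal density maximizing $\int\varphi\log f$ keeps the heavier block and spreads the lighter one over the rest of $(0,1)$. As $x$ crosses $\frac12$ it jumps by almost $1$ in $L^1$. A different lack of robustness, for unimodal least squares under heteroscedastic noise, is shown by Baraud (2026).

(b) *Minimum distance.* An $L^1$-nearest $k$-modal density $R\varphi$, when it exists, satisfies $\|R\varphi-f\|_1\le2\|\varphi-f\|_1$ for all $k$-modal $f$. Theorem 3.1(c) shows that mere continuity of $R$ forces this factor up to $k+1$. Birgé (1997) chooses the mode by Kolmogorov distance and obtains risk bounds with a remainder of order $n^{-1/2}$. Corollary 3.1 has a remainder of the same kind.

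(c) *Stability of other projections.* Yang and Barber (2019) characterize the seminorms in which isotonic projection is a contraction. Barber and Samworth (2021) prove local Hölder continuity of the log-concave maximum likelihood projection. Both study one given map. We know of no earlier bound of the form (1.2) for unimodal densities with unknown mode, apart from the elementary $L^\infty$ case.

(d) *Taut strings.* Our $L^1$ retraction is a variant of the taut string of Hartigan and Hartigan (1985) and Davies and Kovac (2004). Its stopping time is a Kuiper-norm version of the dip, and of the Kolmogorov signatures whose stability was studied by Bauer, Munk, Sieling and Wardetzky (2017). The algorithm is the total variation flow; see Andreu, Ballester, Caselles and Mazón (2001) and Bonforte and Figalli (2012). Thus Lemmas 4.2 and 4.3 are known in substance, and we prove them for completeness. The idea of obtaining a Lipschitz retraction by stopping a contractive flow is taken from Kovalev (2016), who applied it to finite subsets of Hilbert space. The new point is that the resulting map has the best possible constant.

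(e) *Curvature.* The geometry in Section 5 resembles that of phylogenetic tree space. That space is CAT(0) [Billera, Holmes and Vogtmann (2001)], and its path metric is within a factor $\sqrt2$ of the Euclidean one [Amenta, Godwin, Postarnakevich and St. John (2007)].

## 3. Assumptions and theorems

Monotonicity is meant in the weak sense, and functions equal a.e. are identified. A function on an interval is *unimodal* if it first increases and then decreases, where either part may be empty. It is *$k$-modal* if at most $k-1$ points cut the interval into pieces on each of which it is unimodal.

We write $\mathscr D$ for the densities and $\mathscr U_k$ for the $k$-modal densities, on $(0,1)$ unless the line is specified. Statements about $L^p$ refer to densities in $L^p$. Put

$$d_H(\varphi,\psi)=\|\sqrt\varphi-\sqrt\psi\|_2,\qquad D(\varphi,\psi)=\int\varphi\log\frac\varphi\psi,\qquad P(\varphi,\psi)=\int\frac{(\varphi-\psi)^2}{\psi}.$$

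The Kuiper norm is $\|g\|_{\rm Ku}=\sup_I|\int_Ig|$, with the supremum over intervals. For densities,

$$\|\varphi-\psi\|_{\rm Ku}\le\tfrac12\|\varphi-\psi\|_1. \tag{3.1}$$

**THEOREM 3.1.** *Let $k\ge1$.*

(a) *On $(0,1)$ there is a retraction $R_k$ onto $\mathscr U_k$ such that, for all $\varphi,\psi\in\mathscr D$,*

$$\|R_k\varphi-R_k\psi\|_1\le\|\varphi-\psi\|_1+2k\|\varphi-\psi\|_{\rm Ku}\le(k+1)\|\varphi-\psi\|_1.$$

(b) *On the line there is a retraction $R_k^*$ onto $\mathscr U_k$, with $L^1$ Lipschitz constant at most $(k+1)^2/k$, such that for all $\varphi\in\mathscr D$ and $f,g\in\mathscr U_k$,*

$$\|R_k^*\varphi-f\|_1\le\|\varphi-f\|_1+2k\|\varphi-g\|_{\rm Ku}.$$

(c) *On $(0,1)$ or on the line, suppose that $R:\mathscr D\to\mathscr U_k$ is continuous in $L^1$, and that $\|R\varphi-f\|_1\le C\|\varphi-f\|_1$ for all $\varphi\in\mathscr D$ and $f\in\mathscr U_k$. Then $C\ge k+1$.*

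Taking $g=f$ in (b) shows that (c) is sharp on the line as well.

**THEOREM 3.2.** *On $(0,1)$, the least Lipschitz constant of a retraction onto $\mathscr U_1$ is $\sqrt2$ in $L^2$, is $2$ in $L^\infty$, and is $2$ in $d_H$. These constants are attained. For $1<p<\infty$ there is a retraction with constant at most $648$ in $L^p$, and none with constant below $2^{1-1/p}$.*

**THEOREM 3.3.** *On $(0,1)$, let $R$ be any map from the step densities to $\mathscr U_1$, and let $C<\infty$. Let $\varphi$ range over the step densities and $f$ over the unimodal step densities.*

(a) *For each of $J=D$ and $J=P$, the inequality $J(f,R\varphi)\le CJ(f,\varphi)$ fails for some $\varphi,f$.*

(b) *The inequality $d(R\varphi,f)\le Cd(\varphi,f)$ holds for all $\varphi,f$ for at most one $d$ among $d_H$ and the $L^p$ distances, $1\le p\le\infty$.*

For the statistical consequence, let $F_n$ be the empirical distribution function of an iid sample from a distribution $F_o$ on the line. Let $A$ be a density, put $A_h(x)=h^{-1}A(x/h)$, and define

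$$f^{nh}=R_k^*(A_h*dF_n).$$

**COROLLARY 3.1.** (a) *If $F_o$ has density $f_o$, and both $f_o$ and $A_h*f_o$ are $k$-modal, then for every sample*

$$\|f^{nh}-f_o\|_1\le\|A_h*dF_n-f_o\|_1+4k\|F_n-F_o\|_\infty.$$

(b) *For arbitrary $F_o$, fixed $h$ and any density $g$, the variable $Z=\|f^{nh}-g\|_1$ satisfies*

$$\mathbb P(|Z-\mathbb EZ|\ge t)\le2\exp\Big(-\frac{k^2nt^2}{2(k+1)^4}\Big),\qquad t>0.$$

For $k=1$ and log-concave $A$, part (a) applies to every unimodal $f_o$ and every $h$, by Ibragimov (1956). Part (b) needs no shape assumption on $F_o$.

## 4. The $L^1$ bound for simple functions

A *simple* function is a nonnegative step function on the line with bounded support. Functions on $(0,1)$ are extended by zero. The maximal intervals of constancy are called *plateaus*. A bounded plateau is a *peak* if both its neighbours are lower, and a *valley* if both are higher. Peaks and valleys alternate, beginning and ending with a peak. A simple function with at most $k$ peaks is $k$-modal, and the next lemma gives the converse.

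**LEMMA 4.1.** *If $g$ is $k$-modal, there are no disjoint intervals $I_0<I_1<\dots<I_{2k}$ on which its averages $\bar g(I_i)$ satisfy*

$$\bar g(I_{2j-1})<\min\{\bar g(I_{2j-2}),\bar g(I_{2j})\},\qquad j=1,\dots,k.$$

PROOF. Suppose there are. Avoiding the cut points, choose $x_i\in I_i$ with $g(x_i)\ge\bar g(I_i)$ for even $i$ and $g(x_i)\le\bar g(I_i)$ for odd $i$. Each of the $k$ disjoint intervals $(x_{2j-2},x_{2j})$ must then contain a cut point, and there are at most $k-1$. □

We now describe the algorithm. Start from a simple density $\varphi$. Lower each peak $I$ at speed $2/|I|$, raise each valley $I$ at speed $2/|I|$, and leave the other plateaus alone. When adjacent plateaus reach the same height, pool them and continue. Denote the result at time $t<\frac12$ by $S_t\varphi$.

There are finitely many pooling times. The function $S_t\varphi$ is nonnegative and vanishes outside the convex hull of the support of $\varphi$. It has integral $1-2t$, since there is one more peak than there are valleys. Jumps never move, are never created, and keep their sign until they disappear. In particular, the number of peaks never increases.

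Let $z_t^\varphi$ equal $+1$ at the upward jumps of $S_t\varphi$ and $-1$ at its downward jumps. Let it be linear between consecutive jumps and constant beyond the outermost ones. Then $|z_t^\varphi|\le1$ and, except at pooling times,

$$\frac d{dt}\int_a^bS_t\varphi=z_t^\varphi(b)-z_t^\varphi(a). \tag{4.1}$$

**LEMMA 4.2.** *Let $\varphi,\psi$ be simple densities and $0\le s\le t<\frac12$.*

(a) *$\|S_t\varphi-\varphi\|_{\rm Ku}\le2t$. Moreover, $\int_I(\varphi-S_t\varphi)$ equals $2t$ if $I$ is a peak of $S_t\varphi$, and $-2t$ if $I$ is a valley.*

(b) *If $S_s\varphi$ is $k$-modal, then $\|S_t\varphi-S_s\varphi\|_1\le(4k-2)(t-s)$.*

(c) *$\|S_t\varphi-S_t\psi\|_1\le\|\varphi-\psi\|_1$.*

PROOF. Part (a) follows by integrating (4.1), since the jumps at the ends of $I$ were present, with the same signs, at all earlier times. For (b), after time $s$ at most $2k-1$ plateaus move, each at $L^1$ speed $2$.

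For (c), put $w_t=S_t\varphi-S_t\psi$ and $\zeta_t=z_t^\varphi-z_t^\psi$. On a common partition the values of $w_t$ are piecewise affine in $t$. So, apart from finitely many times, the set $\{w_t>0\}$ is locally constant in $t$ and

$$\frac d{dt}\int(w_t)_+=\sum\big(\zeta_t(b)-\zeta_t(a)\big),$$

where the sum is over its components $(a,b)$. At $a$, either $S_t\varphi$ jumps up or $S_t\psi$ jumps down. Thus $z_t^\varphi(a)=1$ or $z_t^\psi(a)=-1$, and in both cases $\zeta_t(a)\ge0$. In the same way $\zeta_t(b)\le0$. Hence $\int(w_t)_+$ decreases, and by symmetry so does $\int(w_t)_-$. □

Let $\tau(\varphi)$ be the first time at which $S_t\varphi$ is $k$-modal. Before that time there are $k+1$ peaks, and $\varphi$ has mass at least $2t$ on each. Therefore

$$2\tau(\varphi)\le1/(k+1). \tag{4.2}$$

**LEMMA 4.3.** *For simple densities, $|\tau(\varphi)-\tau(\psi)|\le\frac12\|\varphi-\psi\|_{\rm Ku}$.*

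PROOF. Put $t=\tau(\psi)+\frac12\|\varphi-\psi\|_{\rm Ku}$ and $g=S_{\tau(\psi)}\psi$. Then $g$ is $k$-modal and $\|\varphi-g\|_{\rm Ku}\le2t$. Suppose that $t<\tau(\varphi)$, so that $S_t\varphi$ has more than $k$ peaks. By Lemma 4.2(a), $\int_Ig\ge\int_IS_t\varphi$ on each of its peaks, and $\int_Ig\le\int_IS_t\varphi$ on each of its valleys. This contradicts Lemma 4.1. So $\tau(\varphi)\le t$, and the claim follows by symmetry. □

It remains to restore the lost mass. With $\tau=\tau(\varphi)$, define

$$R_k\varphi=S_\tau\varphi+2\tau\quad\text{on }(0,1),\qquad\qquad R_k^*\varphi=\frac{S_\tau\varphi}{1-2\tau}\quad\text{on the line}.$$

Both are $k$-modal densities, and both equal $\varphi$ when $\varphi$ is $k$-modal.

**LEMMA 4.4.** *Theorem 3.1(a) and (b) hold for simple densities.*

PROOF. Assume that $t=\tau(\varphi)\ge s=\tau(\psi)$. Comparing with $S_t\psi$ and using Lemma 4.2(b) and (c), we get

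$$\|S_t\varphi-S_s\psi\|_1\le\|\varphi-\psi\|_1+(4k-2)(t-s).$$

Adding the constants costs another $2(t-s)$, so

$$\|R_k\varphi-R_k\psi\|_1\le\|\varphi-\psi\|_1+4k(t-s).$$

Lemma 4.3 and (3.1) now give (a).

On the line, the $L^1$ distance from $S_t\varphi/(1-2t)$ to $S_t\varphi/(1-2s)$ is $2(t-s)/(1-2s)$. Hence

$$\|R_k^*\varphi-R_k^*\psi\|_1\le\frac{\|\varphi-\psi\|_1+4k(t-s)}{1-2s}.$$

By (4.2), $1-2s\ge k/(k+1)$, which gives the Lipschitz constant in (b). If $\psi=f$ is $k$-modal then $s=0$, and $t\le\frac12\|\varphi-g\|_{\rm Ku}$ for every simple $k$-modal density $g$ by Lemma 4.3. This gives the rest of (b). □

## 5. The other distances for simple functions

Now $k=1$. Divide $(0,1)$ into $N\ge3$ equal cells. Let $E$ be the space of real functions constant on the cells, with the $L^2(0,1)$ inner product, and let $\mathscr D_N=\mathscr D\cap E$. We construct retractions of $\mathscr D_N$ onto $\mathscr U_1\cap E$, with constants not depending on $N$.

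For $m=0,\dots,N$, let $K_m\subset E$ consist of the functions that increase on $(0,m/N)$ and decrease on $(m/N,1)$. These are closed convex cones, and their union is the set of unimodal functions in $E$. Clearly

$$K_i\cap K_j\subset K_m\qquad\text{for }i\le m\le j. \tag{5.1}$$

### The $L^2$ and Hellinger distances

We use two theorems of metric geometry, with $\kappa=0$ or $1$. Recall that a space is CAT($\kappa$) if its geodesic triangles (of perimeter below $2\pi$, when $\kappa=1$) are no fatter than those in the plane or the unit sphere, respectively. Closed convex sets in Euclidean space are CAT(0). Closed convex sets in an open hemisphere, with the angular metric $\angle$, are CAT(1).

*Reshetnyak's gluing theorem* [Bridson and Haefliger (1999), Theorem II.11.1]. If two CAT($\kappa$) spaces are glued along isometric complete convex subsets, the result is CAT($\kappa$). It contains both spaces isometrically.

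*The generalized Kirszbraun theorem* [Lang and Schroeder (1997); Alexander, Kapovitch and Petrunin (2011), Theorem 5.1]. Let $X$ be a Euclidean space if $\kappa=0$, and a unit sphere with the angular metric if $\kappa=1$. Let $Y$ be a complete CAT($\kappa$) space, which for $\kappa=1$ lies within distance $\pi/2$ of one of its points. Then every 1-Lipschitz map from a subset of $X$ to $Y$ extends to a 1-Lipschitz map from $X$ to $Y$.

The next lemma supplies short paths between different cones.

**LEMMA 5.1.** *Let $Q\subset E$ be closed, convex and invariant under permutations of the cells. If $u\in K_i\cap Q$ and $v\in K_j\cap Q$, there is $w\in K_i\cap K_j\cap Q$ with*

$$\|u-w\|_2+\|w-v\|_2\le\sqrt2\,\|u-v\|_2. \tag{5.2}$$

PROOF. If $i=j$, take $w=u$. Otherwise assume $i<j$ and put $M=(i/N,j/N)$. Let $c$ be the maximum of $u\wedge v$ over $(0,1)$, attained at $x_0$. Define $w_0=c$ on $M$ and $w_0=u\wedge v$ elsewhere. Both $u$ and $v$ increase to the left of $M$ and decrease to its right, so $w_0\in K_i\cap K_j$.

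Let $x\in M$. If $x\le x_0$ then $u(x)\ge u(x_0)\ge c$, and if $x\ge x_0$ then $v(x)\ge v(x_0)\ge c$. Also $c\ge(u\wedge v)(x)$. So $w_0$ lies between $u$ and $v$ everywhere, whence

$$|u-w_0|^2+|w_0-v|^2\le|u-v|^2.$$

Integrating and using Cauchy–Schwarz gives (5.2) for $w_0$.

Let $w$ be the point of $Q$ nearest to $w_0$. It is at least as close to $u$ and to $v$ as $w_0$ is. Moreover, $w_0(x)\ge w_0(y)$ implies $w(x)\ge w(y)$. Otherwise, exchanging the values of $w$ on the two cells would give a second nearest point. Hence $w\in K_i\cap K_j$. □

**LEMMA 5.2.** *There is a retraction of $\mathscr D_N$ onto $\mathscr U_1\cap E$ with constant $\sqrt2$ in $L^2$.*

PROOF. Put $Y_m=K_m\cap\mathscr D_N$, so that $Y=\bigcup_mY_m$ is $\mathscr U_1\cap E$. By (5.1),

$$(Y_0\cup\dots\cup Y_m)\cap Y_{m+1}=Y_m\cap Y_{m+1}. \tag{5.3}$$

This set is compact, convex and nonempty, since it contains the constant $1$. So $Y$ is obtained by gluing on one convex piece at a time along a convex set. The resulting metric $d_Y$ is the infimum of the lengths of chains whose consecutive points lie in a common piece. By Reshetnyak's theorem, $(Y,d_Y)$ is a compact CAT(0) space.

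Lemma 5.1, with $Q=\mathscr D_N$, gives

$$\|u-v\|_2\le d_Y(u,v)\le\sqrt2\,\|u-v\|_2,\qquad u,v\in Y.$$

By the second inequality and Kirszbraun's theorem, applied after rescaling $E$, the identity of $Y$ extends to a $\sqrt2$-Lipschitz map from $E$ to $(Y,d_Y)$. By the first inequality, this map is also $\sqrt2$-Lipschitz into $E$. □

For the Hellinger distance, we first move each square root halfway to the constant function. This gains a factor $\sqrt2$, which cancels the loss in (5.2).

**LEMMA 5.3.** *There is a retraction of $\mathscr D_N$ onto $\mathscr U_1\cap E$ with constant $2$ in $d_H$.*

PROOF. Let $\mathbb S$ be the unit sphere of $E$, and put

$$Q=\{y\ge0:\ \|y\|_2^2\le2\langle y,1\rangle\,y(x)\text{ for all }x\}.$$

This is a closed permutation-invariant cone containing $1$. It is convex, because $\sqrt{\langle y,1\rangle y(x)}$ is concave on $\{y\ge0\}$. Integrating over $x$ shows that each $y\in Q\cap\mathbb S$ has $\langle y,1\rangle\ge1/\sqrt2$, that is, $\angle(y,1)\le\pi/4$.

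Put $Y_m=K_m\cap Q\cap\mathbb S$ and $Y=\bigcup_mY_m$. Again (5.3) holds. Gluing in the angular metric makes $(Y,d_Y)$ a compact CAT(1) space, with $d_Y\ge\angle$. All its points are within distance $\pi/4$ of $1$.

For nonnegative $u\in\mathbb S$ and for $y\in Q\cap\mathbb S$, define

$$\mu(u)=\frac{u+1}{\|u+1\|_2},\qquad\sigma(y)=2\langle y,1\rangle y-1.$$

Since $\|u+1\|_2^2=2\langle u+1,1\rangle$, we have $2\langle\mu(u),1\rangle\mu(u)=u+1\ge1$. Thus $\mu(u)\in Q$ and $\sigma(\mu(u))=u$. Also, $\sigma(y)$ is a nonnegative unit vector. Both maps preserve membership of each $K_m$.

We claim that for nonnegative unimodal $u,v\in\mathbb S$,

$$d_Y(\mu(u),\mu(v))\le\angle(u,v). \tag{5.4}$$

Write $y=\mu(u)\in Y_i$ and $y'=\mu(v)\in Y_j$. The vectors $u+1$ and $v+1$ have norm at least $\sqrt2$, so $\|y-y'\|_2\le\|u-v\|_2/\sqrt2$. Lemma 5.1 gives $w\in K_i\cap K_j\cap Q$ with

$$\|y-w\|_2+\|w-y'\|_2\le\|u-v\|_2\le\sqrt2.$$

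In particular $w\ne0$. The angles $\theta=\angle(y,w)$ and $\theta'=\angle(w,y')$ are at most $\pi/2$. Lay out the triangles $0,y,w$ and $0,w,y'$ in a plane, on opposite sides of their common edge. The triangle inequality gives

$$2\sin\frac{\theta+\theta'}2\le\|y-w\|_2+\|w-y'\|_2\le\|u-v\|_2=2\sin\frac{\angle(u,v)}2.$$

Since $w/\|w\|_2\in Y_i\cap Y_j$, we obtain $d_Y(y,y')\le\theta+\theta'\le\angle(u,v)$. This is (5.4).

By Kirszbraun's theorem, there is a 1-Lipschitz map $G:\mathbb S\to(Y,d_Y)$ that agrees with $\mu$ on the nonnegative unimodal vectors. Then

$$R\varphi=\big(\sigma(G\sqrt\varphi)\big)^2$$

is a retraction. The orthogonal projections onto the lines through unit vectors $y$ and $y'$ differ by $\sin\angle(y,y')$ in operator norm. Hence $\|\sigma(y)-\sigma(y')\|_2\le2\sin\angle(y,y')$. As $\angle(\sqrt\varphi,\sqrt\psi)\le\pi/2$, it follows that

$$d_H(R\varphi,R\psi)\le2\sin\angle(\sqrt\varphi,\sqrt\psi)\le2\,d_H(\varphi,\psi).\qquad\square$$

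### The $L^p$ distances

For a bounded function $u$ on $(0,1)$, let $\nu(u)=(u-c)_+$, where $c$ is the unique constant that makes this a density. The map $\nu$ preserves unimodality and fixes densities. On $E$ it is continuous and piecewise affine. Its linear parts restrict a function to a union of cells and subtract its average there. So $\nu$ is 2-Lipschitz on $E$ in every $L^p$.

**LEMMA 5.4.** *For $1<p<\infty$, there is a retraction of $\mathscr D_N$ onto $\mathscr U_1\cap E$ with constant at most $648$ in $L^p$.*

PROOF. All norms are $L^p$ norms. For $\varphi\in\mathscr D_N$, let $L_m\varphi\in K_m$ be obtained by applying lcm to the right of $m/N$, and its mirror image to the left. Each $L_m$ is a contraction by (1.1), which holds for all nonnegative integrable functions.

Let $\bar\varphi(a,b)$ be the average of $\varphi$ over cells $a,\dots,b$. By the min–max formula for isotonic regression [Barlow, Bartholomew, Bremner and Brunk (1972)], the value of $L_m\varphi$ on cell $l$ is

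$$\min_{m<a\le l}\ \max_{b\ge l}\ \bar\varphi(a,b)\quad\text{if }m<l,\qquad\qquad\min_{l\le b\le m}\ \max_{a\le l}\ \bar\varphi(a,b)\quad\text{if }m\ge l.$$

The first expression increases with $m$ and the second decreases. Therefore

$$L_m\varphi\ge L_i\varphi\wedge L_j\varphi\qquad\text{for }i\le m\le j. \tag{5.5}$$

Put $\delta_\varphi=\min_m\|\varphi-L_m\varphi\|$, which vanishes exactly when $\varphi$ is unimodal. For $t>0$, define $a_\varphi(t)\in\mathbb R$ by $\|(\varphi-a_\varphi(t))_+\|=t$. When $s\ge\delta_\varphi>0$, define pointwise

$$U_\varphi(s)=\min\{L_m\varphi:\ \|\varphi-L_m\varphi\|\le s\},\qquad V_\varphi(s)=U_\varphi(s)\wedge a_\varphi(3s).$$

Both are unimodal, and both decrease as $s$ increases. By (5.5), $U_\varphi(s)$ is the minimum of just two of the admissible $L_m\varphi$. Consequently

$$\|\varphi-U_\varphi(s)\|\le2s,\qquad\|\varphi-V_\varphi(s)\|\le5s. \tag{5.6}$$

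Set $T\varphi=\varphi$ if $\delta_\varphi=0$, and otherwise

$$T\varphi=\int_2^3V_\varphi(s\delta_\varphi)\,ds.$$

By (5.6), $\|T\varphi-\varphi\|\le\frac{25}2\delta_\varphi$.

*The function $T\varphi$ is unimodal.* Write $\delta=\delta_\varphi>0$. There is a cell on which $U_\varphi(3\delta)\ge a_\varphi(6\delta)$, for otherwise $\|\varphi-U_\varphi(3\delta)\|>6\delta$, contrary to (5.6). For $2\le s\le3$, the function $V_\varphi(s\delta)$ takes its largest possible value $a_\varphi(3s\delta)$ on this cell. So all the functions being averaged have a common mode.

*The map $T$ is Lipschitz.* Let $\varepsilon=\|\varphi-\psi\|>0$. Each $\|\varphi-L_m\varphi\|$ is a 2-Lipschitz function of $\varphi$, so $|\delta_\varphi-\delta_\psi|\le2\varepsilon$. If $\min(\delta_\varphi,\delta_\psi)<8\varepsilon$, then

$$\|T\varphi-T\psi\|\le\varepsilon+\tfrac{25}2(8\varepsilon+10\varepsilon)=226\varepsilon.$$

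Suppose now that $\min(\delta_\varphi,\delta_\psi)\ge8\varepsilon$, and let $s\ge\delta=\delta_\varphi$. The two indices that determine $U_\varphi(s)$ are admissible for $U_\psi(s+2\varepsilon)$. Also $a_\psi(3s+\varepsilon)\le a_\varphi(3s)$. Since the $L_m$ are contractions,

$$\big\|\big(V_\psi(s+2\varepsilon)-V_\varphi(s)\big)_+\big\|\le2\varepsilon. \tag{5.7}$$

Put $\lambda=8\varepsilon/\delta\le1$. For $2\le s\le3$ we have $s\delta_\psi\ge(s-\lambda)\delta+2\varepsilon$. So (5.7) shows that $T\psi$ exceeds $\int_2^3V_\varphi((s-\lambda)\delta)\,ds$ by a function of norm at most $2\varepsilon$. By monotonicity in $s$,

$$0\le\int_2^3V_\varphi((s-\lambda)\delta)\,ds-T\varphi\le\lambda\big(V_\varphi(\delta)-V_\varphi(3\delta)\big).$$

By (5.6), the right side has norm at most $20\lambda\delta=160\varepsilon$. Thus $\|(T\psi-T\varphi)_+\|\le162\varepsilon$, and by symmetry $\|T\psi-T\varphi\|\le324\varepsilon$.

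The required retraction is $\nu\circ T$. □

## 6. The general results

An a.e. limit of $k$-modal functions is $k$-modal, as one sees along a subsequence on which the cut points and modes converge in the extended line. So $\mathscr U_k$ is complete in $L^1$, and on $(0,1)$ also in $L^p$ and $d_H$.

By Lemma 4.1, averaging over the cells of a partition preserves $k$-modality. So does restriction to a bounded interval, followed by renormalization. Hence the simple $k$-modal densities are dense in $\mathscr U_k$, in $d_H$ and in $L^p$ for $p<\infty$.

PROOF OF THEOREM 3.1(a) AND (b). By Lemma 4.4, $R_k$ and $R_k^*$ are Lipschitz on the simple densities, and so extend by continuity. By the preceding remarks, the extensions are retractions onto $\mathscr U_k$ and satisfy the same inequalities. □

PROOF OF THE UPPER BOUNDS IN THEOREM 3.2. Let $d$ be $d_H$ or an $L^p$ distance with $1<p<\infty$. For $N=4,8,16,\dots$, let $R^N$ be the retraction from Section 5, with constant $C$. Let $\mathscr C$ be the countable set of dyadic step densities with rational values. It is dense in $\mathscr D$, and $\mathscr C\cap\mathscr U_1$ is dense in $\mathscr U_1$.

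A unimodal density with mode $m$ is bounded by $1/|x-m|$. By Helly's selection theorem and a diagonal argument, there is therefore a subsequence along which $R^N\varphi\to g_\varphi$ a.e. for every $\varphi\in\mathscr C$. Each $g_\varphi$ is unimodal, and $g_\varphi=\varphi$ if $\varphi$ is unimodal. Put

$$\alpha_\varphi=1-\int g_\varphi\ge0,\qquad R\varphi=g_\varphi+\alpha_\varphi.$$

In the $L^p$ case, $\|R^N\varphi-1\|_p\le C\|\varphi-1\|_p$. Uniform integrability gives $\alpha_\varphi=0$, and Fatou's lemma shows that $R$ has constant $C$ on $\mathscr C$.

In the Hellinger case, let $B$ be a set on which $R^N\varphi$ and $R^N\psi$ converge uniformly. Applying Cauchy–Schwarz on its complement gives

$$\limsup_N\int\sqrt{R^N\varphi\,R^N\psi}\le\int_B\sqrt{g_\varphi g_\psi}+\Big(1-\int_Bg_\varphi\Big)^{1/2}\Big(1-\int_Bg_\psi\Big)^{1/2}.$$

By Egorov's theorem we may let $|B|\to1$. The right side tends to

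$$\int\sqrt{g_\varphi g_\psi}+\sqrt{\alpha_\varphi\alpha_\psi}\le\int\sqrt{R\varphi\,R\psi}.$$

So again $R$ has constant $C$ on $\mathscr C$. In both cases, extend $R$ by continuity.

For $p=\infty$, put

$$(T\varphi)(x)=\min\Big\{\operatorname*{ess\,sup}_{(0,x)}\varphi,\ \operatorname*{ess\,sup}_{(x,1)}\varphi\Big\}.$$

This function is unimodal, and equals $\varphi$ a.e. if $\varphi$ is unimodal. Both $T$ and the constant $c$ in the definition of $\nu$ are 1-Lipschitz in the supremum norm. So $\nu\circ T$ is a retraction with constant $2$. □

## 7. Lower bounds

Divide $(0,1)$ into equal open intervals $B_0,\dots,B_k$. Let $I_i$ be the central subinterval of $B_i$ of small length $\eta$, and let $b_i$ be the uniform density on $I_i$. The two flanks of $I_i$ in $B_i$ have a common length $\ell$. Put $\rho=\eta/\ell$, which tends to $0$ with $\eta$. Then

$$\min_i\int_{I_i}g\le\rho\qquad\text{for every }g\in\mathscr U_k. \tag{7.1}$$

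To see this, choose a mode in each of the at most $k$ unimodal pieces of $g$. Some $B_i$ contains none of them, so on $B_i$ the function $g$ first decreases and then increases. At each point of $I_i$ it is thus no larger than it is throughout one of the flanks. Hence $g\le1/\ell$ on $I_i$.

For $x$ in the simplex $\Delta$ of probability vectors $(x_0,\dots,x_k)$, put $\varphi_x=\sum_ix_ib_i$. This density is $k$-modal when $x\in\partial\Delta$.

**LEMMA 7.1.** *Let $R$ be a retraction onto $\mathscr U_k$ such that $x\mapsto R\varphi_x$ is continuous in $L^1$. Then there is $x\in\Delta$ with $\int_{I_i}R\varphi_x\le\rho$ for every $i$.*

PROOF. Suppose not. Then the vector with coordinates $(\int_{I_i}R\varphi_x-\rho)_+$ is never zero, and can be normalized to give a continuous map $\gamma:\Delta\to\Delta$. By (7.1), $\gamma$ takes its values in $\partial\Delta$. If $x_i=0$, then $R\varphi_x=\varphi_x$ and so $\gamma_i(x)=0$. Thus $\gamma$ maps each facet into itself, and line segments give a homotopy in $\partial\Delta$ from $\gamma|_{\partial\Delta}$ to the identity. But $\gamma|_{\partial\Delta}$ extends to $\Delta$, so the sphere $\partial\Delta$ would be contractible. □

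PROOF OF THEOREM 3.1(c). The hypothesis makes $R$ a retraction. Take $x$ as in Lemma 7.1, and $i$ with $x_i\le1/(k+1)$. Move the mass $x_i$ from $I_i$ to another block, obtaining $f\in\mathscr U_k$. Then

$$\|\varphi_x-f\|_1\le\frac2{k+1},\qquad\|R\varphi_x-f\|_1\ge2\big(1-(k+1)\rho\big).$$

Letting $\eta\to0$ gives $C\ge k+1$. □

PROOF OF THE LOWER BOUNDS IN THEOREM 3.2. Let $k=1$, and let $R$ be a retraction with constant $C$. Since $\|\cdot\|_1\le\|\cdot\|_p$ and $\|\varphi-\psi\|_1\le2d_H(\varphi,\psi)$, Lemma 7.1 applies. Let $g=R\varphi_x$ be the density it provides.

In $L^p$, Hölder's inequality gives $\|g-b_i\|_p\ge(1-\rho)\eta^{1/p-1}$ for $i=0,1$. On the other hand,

$$\|\varphi_x-b_0\|_p+\|\varphi_x-b_1\|_p=2^{1/p}\eta^{1/p-1}.$$

So $C\ge2^{1-1/p}(1-\rho)$, also for $p=\infty$.

For $d_H$, the functions $\sqrt{\varphi_x}$, $x\in\Delta$, form an arc of length $\pi/2$. Its image is a curve on the unit sphere of $L^2$, of length at most $C\pi/2$, which runs from $\sqrt{b_0}$ through $\sqrt g$ to $\sqrt{b_1}$. Since $\int\sqrt{gb_i}\le\sqrt\rho$, this curve has length at least $2\arccos\sqrt\rho$.

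In both cases, let $\eta\to0$. □

PROOF OF THEOREM 3.3. For (a), take $k=1$ and $\varphi=(b_0+b_1)/2$. Then $D(b_i,\varphi)=\log2$ and $P(b_i,\varphi)=1$. By (7.1) and Jensen's inequality, one of the two indices satisfies

$$P(b_i,R\varphi)\ge D(b_i,R\varphi)\ge\log(1/\rho).$$

This is unbounded as $\eta\to0$.

For (b), we set a wide, low block against a narrow one. Let

$$e_0=\alpha\big(\mathbb 1_{(0,1/4)}-\tfrac14\big),\qquad e_1=\beta\big(\mathbb 1_{(1-b,1)}-b\big),$$

where $\beta\ge1$, and $\alpha$ and $\beta b$ are small. Put $\varphi=1+e_0+e_1$ and $f_i=1+e_i$. The $f_i$ are unimodal densities.

Let $s(d)=\beta b^{1/p}$ if $d$ is the $L^p$ distance, and $s(d_H)=\sqrt{\beta b}$. For each of these distances, and with absolute constants,

$$d(\varphi,f_1)=O(\alpha),\qquad d(\varphi,f_0)=O(s(d)).$$

For $d_H$ we used that $f_1\ge\frac12$ and that $d_H^2$ is at most the $L^1$ distance.

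The unimodal function $g=R\varphi$ either increases on $(0,\frac12)$ or decreases on $(\frac12,1)$.

In the first case, compare the points $x\in(0,\frac14)$ and $x+\frac14$. This gives $\|g-f_0\|_1\ge\alpha/4$, and so $d(g,f_0)\ge\alpha/8$ for every $d$.

In the second case, compare $x\in(1-b,1)$ and $x-b$. Between these points $f_1$ jumps by $\beta$, and $\sqrt{f_1}$ jumps by at least $(\sqrt2-1)\sqrt\beta$. This gives $d(g,f_1)\ge s(d)/5$ for every $d$.

Suppose that the inequality in (b) held for two distances $d$ and $d'$. Then for some constant $C'$ and all such parameters,

$$\alpha\le C's(d)\qquad\text{or}\qquad s(d')\le C'\alpha. \tag{7.2}$$

Take $\beta=b^{-1/2}$ if the two distances are $d_H$ and $L^2$, and $\beta=1$ otherwise. Then $s(d)$ and $s(d')$ are different nonnegative powers of $b$. Label the distances so that $s(d)/s(d')\to0$ as $b\to0$. With $\alpha=\sqrt{s(d)s(d')}$, which tends to $0$, both alternatives in (7.2) fail for small $b$. □

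## 8. Estimating smooth densities with $k$ modes

PROOF OF COROLLARY 3.1. For (a), apply Theorem 3.1(b) with $\varphi=A_h*dF_n$, $f=f_o$ and $g=A_h*f_o$. The distribution functions of $\varphi$ and $g$ differ by $A_h*(F_n-F_o)$. Hence $\|\varphi-g\|_{\rm Ku}\le2\|F_n-F_o\|_\infty$.

For (b), changing one observation moves $A_h*dF_n$ by at most $2/n$ in $L^1$. It therefore changes $Z$ by at most $2(k+1)^2/(kn)$. The bounded differences inequality of McDiarmid (1989) completes the proof, just as it does for kernel estimators in Devroye (1991). □

The remainder in (a) does not depend on $h$. By Massart (1990), its expectation is at most $4k\sqrt{\pi/(2n)}$. So for $k=1$ and a log-concave kernel, $f^{nh}$ inherits the $L^1$ risk of the kernel estimator up to $O(n^{-1/2})$. This holds for every unimodal density and for any data-driven choice of $h$.
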